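# ON THE DECAY OF DETECTION ERROR PROBABILITIES IN LONG ONE-BIT TANDEMS WITH SHARED ENTANGLEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bayesian binary hypothesis testing in a tandem of $n$ sensors that each forward one classical bit and share an entangled state of any finite dimension. The observations are conditionally i.i.d., with two distinct, mutually absolutely continuous laws. We prove that entanglement reduces the optimal error probability by at most a factor $O(n)$, so the decay remains sub-exponential. This factor is attained whenever the log-likelihood ratio is bounded. Entanglement always achieves error $O(1/n)$, and we give a necessary and sufficient tail condition for this rate to be optimal. In particular, the optimal error is $\Theta(1/n)$ for finite observation alphabets, where the classical error does not tend to zero, and for a known signal in Gaussian noise.

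*Index Terms*— Decentralized detection, tandem, entanglement, finite memory, error decay rate.

## 1. INTRODUCTION

Let $n$ sensors be placed on a line, and let sensor $i$ observe $X_i$. Under hypothesis $H_j$, $j=0,1$, the observations are i.i.d. with law $\mathbb P_j$. Sensor $i$ receives a bit $Y_{i-1}$, with $Y_0=0$, and emits a bit $Y_i$. The last bit is the decision. We write $P_{e,j}=\mathbb P_j(Y_n\ne j)$, so that the error probability is $\pi_0P_{e,0}+\pi_1P_{e,1}$ for fixed priors $\pi_j>0$. In a *classical* strategy, $Y_i$ is a function of $(Y_{i-1},X_i)$. Let $P_e^*(n)$ be the infimum of the error probability over these strategies.

In an *entangled* strategy, each sensor also holds a finite-dimensional quantum system. The joint state is prepared beforehand, independently of the hypothesis and the observations. Sensor $i$ chooses a two-outcome measurement of its own system as a measurable function of $(Y_{i-1},X_i)$, and sends the outcome. Observations and messages remain classical. The dimensions, state and measurements are arbitrary and may depend on $n$. Let $Q_e^*(n)\le P_e^*(n)$ be the corresponding infimum.

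We assume throughout that $\mathbb P_0$ and $\mathbb P_1$ are distinct and mutually absolutely continuous, and put $L=\log(d\mathbb P_1/d\mathbb P_0)$. By [1, 2], $P_e^*(n)$ is bounded away from zero exactly when $L$ is essentially bounded. Tay, Tsitsiklis and Win [3] proved that $\frac1n\log P_e^*(n)\to0$ for every such pair, and obtained finer lower bounds under moment conditions. For a known signal in Gaussian noise, numerical evidence points to the rate $\exp(-c\sqrt{\log n})$ [3, 4].

Quantum resources are known to help in related problems. A qubit can act as an analog counter, as shown by Galvão and Hardy [5], and Aaronson and Drucker [6] used this to detect small changes in the bias of a coin. A shared GHZ state lets distant parties add phases and read the result from a parity [7, 8]. Entanglement with one bit of communication between two parties is studied in [9]. We know of no earlier lower bound on the rate of decay in an entangled tandem. Our aim is to determine how far entanglement can improve on the limits in [1–3].

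Our main result is that there are positive constants $c$ and $C$ such that, for all $n$,

$$\frac cn\,P_e^*(n)\ \le\ Q_e^*(n)\ \le\ \min\Big\{\frac Cn,\ P_e^*(n)\Big\}.$$

To describe the rate more precisely, define, for $t\ge0$,

$$q(t)=\mathbb P_1(L>t)+\mathbb P_0(L<-t).$$

We show that

$$Q_e^*(n)=\Theta(1/n)\quad\text{if and only if}\quad q(t)=O(e^{-t}).$$

This is an entangled counterpart of the criterion in [1, 2]. The upper bound $C/n$ adapts the ideas of [5–8]. The main contribution is the lower bound, which holds for all states and all adaptive choices of measurement. Constants may depend on the two laws and the priors, but never on $n$ or on the dimensions.

The proof in [3] does not carry over. It relies on the optimality of likelihood ratio quantizers, under which each message is a tentative decision. In a good entangled strategy, each message before the last can be a fair coin under both hypotheses.

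Nor can a lower bound follow merely from the fact that entanglement does not transmit signals. Following van Dam [10], imagine a device that gives each sensor a bit, the bits being uniform subject to their parity equalling the centralized decision. Any $n-1$ of these bits are independent of the observations, so the device does not signal. Yet forwarding the running parity gives exponentially small error. A proof must therefore use more of the structure of quantum measurements.

Section 2 proves the basic lower bound and the comparison with $P_e^*(n)$. Section 3 converts that bound into explicit rates. Section 4 gives matching strategies, and Section 5 discusses what remains open.

## 2. SUB-EXPONENTIAL DECAY

We first express a strategy as a recursion on operators. Tensor products with identities are suppressed, and inequalities between Hermitian operators refer to the positive semidefinite order. Operators of different sensors commute.

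By purification, the shared state can be taken to be a unit vector $\psi$. A measurement is described by a Hermitian operator $-1\le M\le1$, where $(1+M)/2$ corresponds to the outcome 1. After doubling each local space and placing $\psi$ in the first blocks, we may replace $M$ by

$$\begin{pmatrix}M&\sqrt{1-M^2}\\ \sqrt{1-M^2}&-M\end{pmatrix}$$

without changing any probability. We therefore assume that every measurement is a *reflection*, meaning a Hermitian operator whose square is 1.

A *rule* is a pair $R=(R^+,R^-)$ of reflections of one sensor, used when the received bit is 1 or 0, respectively. Sensor $i$ uses a rule $R_i(x)$ when it observes $x$. For an operator $u$ of the preceding sensors, set

$$\Phi_R(u)=\sum_\pm\frac{1\pm u}{2}R^\pm=\frac{R^++R^-}{2}+uG_R,\qquad G_R=\frac{R^+-R^-}{2}.$$

Define $U_0=-1$ and $U_i=\Phi_{R_i(X_i)}(U_{i-1})$. Summing over the intermediate messages shows that, given the observations, $Y_n=1$ has probability $\langle\psi,(1+U_n)\psi\rangle/2$.

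**Lemma 1.** *Let $R,T$ be rules of one sensor, and let $-1\le u\le1$ be an operator of the preceding sensors. Put*

$$V(R,T)=\sum_\pm\frac{1\pm u}{2}(R^\pm-T^\pm)^2 .$$

*(i) We have $1-\Phi_R(u)^2=(1-u^2)G_R^2$. In particular, $\Phi_R$ maps reflections to reflections.*

*(ii) We have $V(R,T)=(\Phi_R(u)-\Phi_T(u))^2+(1-u^2)(G_R-G_T)^2$.*

*(iii) The conjugate $\tilde R=(T^+R^+T^+,\,T^-R^-T^-)$ of $R$ by $T$ is a rule. It satisfies $V(\tilde R,T)=V(R,T)$ and*

$$-\tfrac12V(R,T)\le\frac{\Phi_R(u)+\Phi_{\tilde R}(u)}2-\Phi_T(u)\le\tfrac12V(R,T).$$

*Proof.* For Hermitian $a_+,a_-$ commuting with $u$, expansion gives

$$\sum_\pm\frac{1\pm u}2a_\pm^2=\Big(\sum_\pm\frac{1\pm u}2a_\pm\Big)^2+(1-u^2)\Big(\frac{a_+-a_-}2\Big)^2 .$$

Take $a_\pm=R^\pm$ for (i), and $a_\pm=R^\pm-T^\pm$ for (ii).

For (iii), fix a sign and omit it. The operator $(R-T)^2=2-RT-TR$ commutes with $T$. Hence $(TRT-T)^2=T(R-T)^2T=(R-T)^2$. Also,

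$$\frac{R+TRT}2-T=-\tfrac12(R-T)^2T,$$

which lies between $-\frac12(R-T)^2$ and $\frac12(R-T)^2$. Multiply by $(1\pm u)/2$ and sum over the signs. □

Part (iii) says that averaging a rule with its conjugate turns a first-order deviation from $T$ into a second-order one. The same mechanism underlies the quantum Zeno effect [11]. We use it to prevent the effects of rare observations from adding up coherently.

We will use two elementary facts about Hermitian operators. The first is $(a+b)^2\le2a^2+2b^2$. The second is that $-M\le A\le M$ implies

$$|\langle\phi,A\phi'\rangle|^2\le\langle\phi,M\phi\rangle\langle\phi',M\phi'\rangle, \tag{1}$$

because $A=M^{1/2}JM^{1/2}$ for some $J$ with $\|J\|\le1$.

Let $p_0,p_1$ be everywhere positive densities of the two laws with respect to $\mathbb P_0+\mathbb P_1$. All our lower bounds follow from the next lemma.

**Lemma 2.** *There exist $t_0,\eta>0$, depending only on $\mathbb P_0$ and $\mathbb P_1$, with the following property. Let $S_1,\dots,S_n$ be measurable sets containing $B=\{|L|\le t_0\}$, and let*

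$$\lambda_{j,i}=\prod_{k=i+1}^n\mathbb P_j(S_k).$$

*Suppose that $\epsilon>0$ and that, for $j=0,1$,*

*(a) $\lambda_{j,0}\ge n\epsilon$;*

*(b) $\lambda_{j,i}\,p_j\ge\epsilon\,p_{1-j}$ on $S_i\setminus B$, for $i=1,\dots,n$.*

*Then every entangled strategy for $n$ sensors has $\max_jP_{e,j}\ge\eta\epsilon$.*

*Proof.* Put $p=\max(p_0,p_1)$ and $v=\int p$. Our assumptions give $1<v<2$ and $q(t)=\int_{|L|>t}p\to0$. Choose $s$ with $1-1/v<s<1/2$, and then $0<\rho\le1/100$ with

$$\sqrt{4s+30\rho}+2\rho<\sqrt2 . \tag{2}$$

Choose $t_0>0$ so large that $\delta=q(t_0)$ satisfies

$$\delta\le\min\{v-1,\ \rho^2/32\},\qquad\frac{1-\delta}{v+\delta}\ge1-s .$$

Finally, let $\eta=\rho^2e^{-t_0}/64$.

Suppose that a strategy has $P_{e,j}<\eta\epsilon$ for both $j$. We will construct an auxiliary tandem whose law does not depend on the hypothesis. We then show that it outputs each of the two bits with probability greater than $1/2$, which is impossible.

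*Step 1: the auxiliary tandem.* Independently for each $i$, draw $Z_i$ with density

$$p\,(\mathbf 1_B+2\cdot\mathbf 1_{S_i\setminus B})/z_i .$$

The normalizing constant satisfies $1\le v-\delta\le z_i\le v+\delta$. If $Z_i\in B$, put $Z_i'=Z_i$. Otherwise, draw $Z_i'$ afresh from the law of $Z_i$ conditioned on $B$.

Let $T_i=R_i(Z_i')$. Using a fair coin, let $\hat R_i$ be either $R_i(Z_i)$ or its conjugate by $T_i$. The two choices agree when $Z_i\in B$. Define the random reflections

$$W_0=-1,\qquad W_i=\Phi_{\hat R_i}(W_{i-1}).$$

We write $\mathbb E$ for expectation over this construction, and $\mathbb E_j$ for expectation over the true observations under $H_j$. For both values of $j$, the following properties hold.

- **(P1)** The density of $Z_i'$ is $p\mathbf 1_B/(v-\delta)\le e^{t_0}p_j$. The law of $T_i$ is that of $\hat R_i$ conditioned on $Z_i\in B$.
- **(P2)** The event $Z_i\notin B$ has probability at most $2\delta\le1/2$. Outside $B$, the density of $Z_i$ is at most $2\lambda_{j,i}p_j/\epsilon$. This uses (b) and $\lambda_{j,i}\ge\epsilon$.
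- **(P3)** The law of $\hat R_i$ dominates $1-s$ times the law of $R_i(X_i)$ under $\mathbb P_j(\cdot\mid X_i\in S_i)$. Indeed, the unmodified rule $R_i(x)$ is selected with density at least $p(x)/z_i\ge(1-s)p_j(x)/\mathbb P_j(S_i)$ on $S_i$.

*Step 2: small error forces small fluctuations.* Fix $j$ until Step 5, and write $\lambda_i=\lambda_{j,i}$. Define

$$u_i=\mathbb E_jU_i,\qquad N_i=1-u_i^2,\qquad\xi_i(x)=\Phi_{R_i(x)}(u_{i-1})-u_i,$$

$$K_i=\mathbb E_j\big[G_{R_i(X_i)}^2\,\big|\,X_i\in S_i\big].$$

Both $N_i$ and $K_i$ lie between 0 and 1, and $K_i$ acts on sensor $i$ alone. Independence gives $\mathbb E_j\xi_i(X_i)=0$. Averaging Lemma 1(i), we obtain

$$N_i=N_{i-1}\mathbb E_j[G_{R_i(X_i)}^2]+\mathbb E_j[\xi_i(X_i)^2]\ \ge\ \mathbb P_j(S_i)N_{i-1}K_i+\mathbb E_j[\xi_i(X_i)^2]. \tag{3}$$

Define vectors backwards by $\psi_n=\psi$ and $\psi_{i-1}=K_i^{1/2}\psi_i$. Abbreviate $\langle A\rangle_i=\langle\psi_i,A\psi_i\rangle$. The numbers

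$$m_i=\langle1-K_i\rangle_i=\|\psi_i\|^2-\|\psi_{i-1}\|^2$$

are nonnegative and sum to at most 1. If $A\ge0$ acts on the first $i-1$ sensors, then

$$\langle AK_i\rangle_i=\langle A\rangle_{i-1},\qquad\langle A(1-K_i)\rangle_i\le\|A\|\,m_i . \tag{4}$$

Let $\sigma=2j-1$. We have $0\le1-\sigma u_n\le2$ and $\langle1-\sigma u_n\rangle_n=2P_{e,j}$. Hence

$$\langle N_n\rangle_n\le4\eta\epsilon,\qquad\|(u_n-\sigma)\psi\|^2\le4\eta\epsilon . \tag{5}$$

By (3) and (4),

$$\lambda_i\langle N_i\rangle_i\ge\lambda_{i-1}\langle N_{i-1}\rangle_{i-1}+\lambda_i\big\langle\mathbb E_j[\xi_i(X_i)^2]\big\rangle_i .$$

Since $\lambda_n=1$ and every $\lambda_i\ge n\epsilon$, it follows that

$$\sum_{i=1}^n\lambda_i\big\langle\mathbb E_j[\xi_i(X_i)^2]\big\rangle_i\le4\eta\epsilon,\qquad\langle N_i\rangle_i\le\frac{4\eta}n\quad(0\le i\le n). \tag{6}$$

*Step 3: the auxiliary rules also have small fluctuations.* Take $u=u_{i-1}$ in Lemma 1, and let $V_i=V(\hat R_i,T_i)=V(R_i(Z_i),T_i)$. Put

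$$\alpha_i=\big\langle\mathbb E[\xi_i(Z_i')^2]\big\rangle_i,\qquad\beta_i=\langle\mathbb EV_i\rangle_i .$$

From (P1), (6), $\lambda_i\ge n\epsilon$ and the Cauchy–Schwarz inequality,

$$\sum_i\alpha_i\le\frac{4e^{t_0}\eta}n=\frac{\rho^2}{16n},\qquad\sum_i\sqrt{\alpha_i}\le\rho . \tag{7}$$

If $Z_i\in B$, then $V_i=0$. Otherwise, Lemma 1(ii) gives

$$V_i\le2\xi_i(Z_i)^2+2\xi_i(Z_i')^2+4N_{i-1}.$$

By (4) and (6), $\sum_i\langle N_{i-1}\rangle_i\le4\eta+1\le2$. Using (P2) and (6), we conclude that

$$\sum_i\beta_i\le16\eta+2\sum_i\alpha_i+16\delta\le\rho^2 . \tag{8}$$

Now write

$$\hat\xi_i=\Phi_{\hat R_i}(u_{i-1})-u_i=\xi_i(Z_i')+\zeta_i,\qquad\zeta_i=\Phi_{\hat R_i}(u_{i-1})-\Phi_{T_i}(u_{i-1}).$$

Parts (ii) and (iii) of Lemma 1 give

$$\zeta_i^2\le V_i,\qquad-\tfrac12\mathbb EV_i\le\mathbb E\zeta_i\le\tfrac12\mathbb EV_i . \tag{9}$$

Thus $f_i=\langle\mathbb E[\hat\xi_i^2]\rangle_i$ is at most $2\alpha_i+2\beta_i$, and

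$$\sum_if_i\le4\rho^2 . \tag{10}$$

We also need a bound on $\mathbb EV_i$ that is valid on every vector. Let $\hat G_i=G_{\hat R_i}$, $\bar G_i=\mathbb E\hat G_i$ and $\bar R_i^\pm=\mathbb E\hat R_i^\pm$. By (P1) and (P2), the law of $T_i$ is at most twice that of $\hat R_i$. Therefore

$$\mathbb E[(\hat R_i^\pm-T_i^\pm)^2]\le2\,\mathbb E[(\hat R_i^\pm-\bar R_i^\pm)^2]+2\,\mathbb E[(T_i^\pm-\bar R_i^\pm)^2]\le6\big(1-(\bar R_i^\pm)^2\big).$$

Since $V_i\le\sum_\pm(\hat R_i^\pm-T_i^\pm)^2$ and $(\bar R_i^+)^2+(\bar R_i^-)^2\ge2\bar G_i^2$, we get

$$\mathbb EV_i\le12(1-\bar G_i^2). \tag{11}$$

*Step 4: comparison of the two tandems.* Let $D_i=W_i-u_i$ and $\bar D_i=\mathbb ED_i$. Then $D_0=0$, $\|D_i\|\le2$, and

$$D_i=\hat\xi_i+D_{i-1}\hat G_i,\qquad\bar D_i=\mathbb E\hat\xi_i+\bar D_{i-1}\bar G_i . \tag{12}$$

Here $D_{i-1}$ is independent of $(\hat\xi_i,\hat G_i)$ and commutes with $\hat G_i$. Define

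$$\phi_i=\bar D_{i-1}\bar G_i\psi_i,\qquad\chi_i=|\langle\psi_i,(\mathbb E\hat\xi_i)\phi_i\rangle|,$$

$$g_i=\big\langle\bar D_{i-1}^2(1-\bar G_i^2)\big\rangle_i,\qquad g=\sum_ig_i .$$

We have $\|\phi_i\|\le2$. By (11),

$$\langle\phi_i,(\mathbb EV_i)\phi_i\rangle\le12\big\langle\bar D_{i-1}^2\bar G_i^2(1-\bar G_i^2)\big\rangle_i\le12g_i .$$

Apply Cauchy–Schwarz to the part $\mathbb E\xi_i(Z_i')$ of $\mathbb E\hat\xi_i$, and apply (1) and (9) to the part $\mathbb E\zeta_i$. This gives $\chi_i\le2\sqrt{\alpha_i}+\sqrt{3\beta_ig_i}$. By (7) and (8),

$$\sum_i\chi_i\le2\rho(1+\sqrt g). \tag{13}$$

To bound $g$, let $b_i=\|\bar D_i\psi_i\|^2$. The second recursion in (12), followed by (4), yields

$$b_i\le\langle\bar D_{i-1}^2\rangle_i-g_i+f_i+2\chi_i\le b_{i-1}+4m_i-g_i+f_i+2\chi_i .$$

Sum over $i$, using $b_0=0$ and $b_n\ge0$. By (10) and (13),

$$g\le4+4\rho^2+4\rho(1+\sqrt g).$$

As $\rho\le1/100$, this implies $g\le9$.

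Next let $a_i=\mathbb E\|D_i\psi_i\|^2$. The first recursion in (12) gives

$$a_i=\big\langle\mathbb E[D_{i-1}^2]\,\mathbb E[\hat G_i^2]\big\rangle_i+f_i+2\,\mathrm{Re}\,\mathbb E\langle\hat\xi_i\psi_i,\bar D_{i-1}\hat G_i\psi_i\rangle .$$

Property (P3), applied to $1-\hat G_i^2\ge0$, shows that $\mathbb E[\hat G_i^2]\le K_i+s(1-K_i)$. By (4), the first term is then at most $a_{i-1}+4sm_i$.

In the last term, split $\hat G_i=\bar G_i+(\hat G_i-\bar G_i)$. Since $\mathbb E[(\hat G_i-\bar G_i)^2]\le1-\bar G_i^2$, that term is at most $2\chi_i+2\sqrt{f_ig_i}$. Summing over $i$ gives

$$a_n\le4s+4\rho^2+4\rho(1+\sqrt g)+4\rho\sqrt g\le4s+30\rho . \tag{14}$$

*Step 5: the contradiction.* Condition (a) implies $\epsilon\le1$, so (5) gives $\|(u_n-\sigma)\psi\|\le2\rho$. By (14), (2) and the triangle inequality,

$$\mathbb E\|(W_n-\sigma)\psi\|^2<2 .$$

The law of $W_n$ does not depend on $j$, so this holds for both $\sigma=-1$ and $\sigma=1$. But $W_n$ is a reflection, and hence $(W_n+1)^2+(W_n-1)^2=4$. This is a contradiction. □

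We now choose the sets $S_i$ so that a failure of condition (a) would produce a good classical strategy. That strategy is of the type introduced by Cover [1]: a sensor forwards the received bit unless its own observation is extreme.

**Proposition 1.** *There is a constant $c>0$ such that $Q_e^*(n)\ge cP_e^*(n)/n$ for all $n$. In particular,*

$$\lim_{n\to\infty}\frac1n\log Q_e^*(n)=0 .$$

*Proof.* Let $\epsilon=P_e^*(n)/(3n)$, which is positive by mutual absolute continuity. Since $\lambda_{j,i}$ depends only on $S_{i+1},\dots,S_n$, we may define, for $i=n,\dots,1$,

$$S_i=B\cup\{x:\ \lambda_{j,i}\,p_j(x)\ge\epsilon\,p_{1-j}(x)\text{ for }j=0,1\}.$$

Condition (b) of Lemma 2 holds by construction.

Suppose that (a) fails, so that $\lambda_{k,0}<n\epsilon$ for some $k\in\{0,1\}$. Consider the following classical strategy. Sensor 1 acts as though it had received $1-k$. Sensor $i$ forwards the received bit if $X_i\in S_i$. Otherwise it sends $1-j$, where $j$ is the smallest index with $\lambda_{j,i}p_j(X_i)<\epsilon p_{1-j}(X_i)$.

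Under $H_j$, the probability that sensor $i$ is the last one with $X_i\notin S_i$, and that it sends the wrong bit, is at most

$$\lambda_{j,i}\,\mathbb P_j(\lambda_{j,i}p_j<\epsilon p_{1-j})\le\epsilon .$$

If $X_i\in S_i$ for every $i$, the decision is wrong only under $H_k$, where this event has probability $\lambda_{k,0}<n\epsilon$. The error probability is therefore at most $2n\epsilon<P_e^*(n)$, which is impossible.

Thus (a) holds, and Lemma 2 gives $Q_e^*(n)\ge\min(\pi_0,\pi_1)\,\eta\epsilon$. The limit follows from the theorem of [3] that $\frac1n\log P_e^*(n)\to0$. □

## 3. RATE OF DECAY

A second choice of sets in Lemma 2 gives a bound in terms of the tail function $q$ alone. Here the factor $1/n$ appears inside a minimum with $e^{-t}$ and does not multiply it. This is what allows us to find exact polynomial exponents.

**Proposition 2.** *There are constants $c_0,t_0>0$ such that, for all $n\ge1$ and $t\ge t_0$,*

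$$Q_e^*(n)\ge c_0\,(1-q(t))^n\min\{1/n,\ e^{-t}\}. \tag{15}$$

*Consequently:*

*(i) If $q(t)=O(e^{-t/\kappa})$ for some $\kappa>0$, then $Q_e^*(n)=\Omega(n^{-\max(1,\kappa)})$.*

*(ii) If $\mathbb E_j|L|^r<\infty$ for some real $r>0$ and both $j$, then*

$$\lim_{n\to\infty}n^{-1/(r+1)}\log Q_e^*(n)=0 .$$

*Proof.* In Lemma 2, take $S_i=\{|L|\le t\}$ and

$$\epsilon=(1-q(t))^n\min\{1/n,e^{-t}\}.$$

We have $\lambda_{j,i}\ge(1-q(t))^n$, and $p_j\ge e^{-t}p_{1-j}$ on $S_i$. Both conditions hold, which proves (15).

For (i), take $t=\kappa\log n$, so that $q(t)=O(1/n)$.

For (ii), the moment assumption gives $q(t)=o(t^{-r})$. Fix $\gamma>0$ and take $t=\gamma n^{1/(r+1)}$. Then $nq(t)=o(n^{1/(r+1)})$, and (15) gives

$$-\log Q_e^*(n)\le(\gamma+o(1))\,n^{1/(r+1)}.$$

Let $\gamma\to0$. □

Since $P_e^*(n)\ge Q_e^*(n)$, these bounds also sharpen the classical ones in [3]. With finite Kullback–Leibler divergences ($r=1$), that paper gives $n^{-d}\log P_e^*(n)\to0$ for $d>1/2$. For integer $r\ge2$, it gives the same conclusion for $d>1/(2+r/2)$. Part (ii) allows $d=1/(r+1)$. When $|L|$ has a finite exponential moment under both laws, [3] gives $\Omega(e^{-c(\log n)^d})$ for $d>1$, and part (i) allows $d=1$.

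## 4. TIGHTNESS

Two strategies suffice to match the rates above. The first runs the analog counter of [5, 6] on a GHZ state, in the manner of [7, 8], so that only a running parity has to be transmitted.

**Proposition 3.** *Let $\varphi$ be a real function of one observation with $\mathbb E_0\varphi=0$, $\mathbb E_1\varphi=1$, and finite variances. For every $n$, there is an entangled strategy with one qubit per sensor such that*

$$P_{e,j}\le\frac{\pi^2\,\mathrm{Var}_j(\varphi)}{4n},\qquad j=0,1 .$$

*In particular, $Q_e^*(n)=O(1/n)$.*

*Proof.* Let $\psi=(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$, and define the reflections

$$M(\theta)=\begin{pmatrix}0&e^{-\mathrm i\theta}\\ e^{\mathrm i\theta}&0\end{pmatrix}.$$

Sensor $i$ measures $M(\theta_i)$, where $\theta_i=\pi\varphi(X_i)/n$. It forwards the received bit if the eigenvalue is $+1$, and flips the bit otherwise.

Then $U_n=-M(\theta_1)\otimes\cdots\otimes M(\theta_n)$. Its expectation in $\psi$ is $-\cos\theta$, where $\theta=\sum_i\theta_i$. Given the observations, the decision is therefore 1 with probability $\sin^2(\theta/2)$. Under $H_j$, the angle $\theta$ has mean $j\pi$ and variance $\pi^2\mathrm{Var}_j(\varphi)/n$. Hence

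$$P_{e,j}=\mathbb E_j\sin^2\frac{\theta-j\pi}2\le\frac{\pi^2\,\mathrm{Var}_j(\varphi)}{4n}.$$

A suitable $\varphi$ always exists. For any event $A$ with $\mathbb P_1(A)\ne\mathbb P_0(A)$, take

$$\varphi=\frac{\mathbf 1_A-\mathbb P_0(A)}{\mathbb P_1(A)-\mathbb P_0(A)}. \tag{16}$$

□

If $L$ is bounded, then $P_e^*(n)=\Theta(1)$ by [1, 2]. Propositions 1 and 3 then give $P_e^*(n)/Q_e^*(n)=\Theta(n)$. Thus the factor $n$ in Proposition 1 cannot be reduced.

The second strategy is the classical one-sided rule used in [2, 3]. A sensor sends 1 if it receives 1 or if $L(X_i)>t$, and sends 0 otherwise. Put $w(t)=\mathbb P_1(L>t)$, and note that $\mathbb P_0(L>t)\le e^{-t}w(t)$. Appending $m$ such sensors to any tandem gives new errors

$$P_{e,0}'\le P_{e,0}+m\,w(t)\,e^{-t},\qquad P_{e,1}'\le e^{-m\,w(t)}P_{e,1}. \tag{17}$$

This implies, for $t>0$,

$$P_e^*(n)\le(t+1)e^{-t}\quad\text{whenever}\quad nq(t)\ge2t . \tag{18}$$

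Indeed, after interchanging the hypotheses if necessary, $w(t)\ge q(t)/2\ge t/n$. Start from the constant message 0, apply (17) with $m=\lceil t/w(t)\rceil\le n$, and let the remaining sensors forward the result.

**Proposition 4.**

*(i) $Q_e^*(n)=\Theta(1/n)$ if and only if $q(t)=O(e^{-t})$.*

*(ii) If $q(t)=e^{-(1+o(1))t/\kappa}$ with $0<\kappa<\infty$, then $Q_e^*(n)=n^{-\max(1,\kappa)+o(1)}$. For $\kappa\ge1$, classical strategies attain this exponent.*

*(iii) If $t\ge\max(t_0,\log n)$ and $Q_e^*(n)\le\frac{c_0}2e^{-t}$, then $P_e^*(\lceil4nt\rceil)\le(t+1)e^{-t}$.*

*Proof.* (i) Sufficiency follows from Proposition 2(i), with $\kappa=1$, and Proposition 3.

For necessity, suppose that $e^tq(t)$ is unbounded. By symmetry, we may assume that $e^tw(t)$ is unbounded. Fix $\gamma>0$. For $A=\{L>\tau\}$ with $\tau\ge1$, the function (16) satisfies

$$\mathrm{Var}_0(\varphi)\le\frac{e^{-\tau}w(\tau)}{(1-e^{-\tau})^2w(\tau)^2}\le\frac4{e^\tau w(\tau)}.$$

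Fix $\tau$ so that this is at most $\gamma$. Then fix $h\ge1$ with $e^{-h}\mathrm{Var}_1(\varphi)\le\gamma$.

For a second threshold $t$, let $m=\lceil h/w(t)\rceil$. Run the strategy of Proposition 3 on $m$ sensors, and append $m$ one-sided sensors. By (17),

$$2m\,Q_e^*(2m)\le\frac{\pi^2\gamma}2+2m^2w(t)e^{-t}\le\frac{\pi^2\gamma}2+\frac{2(h+1)^2}{e^tw(t)}.$$

Let $t\to\infty$ along a sequence with $e^tw(t)\to\infty$. Then $m\to\infty$, since $w(t)\to0$. As $\gamma$ was arbitrary, $\liminf_n nQ_e^*(n)=0$.

(ii) For the lower bound, apply Proposition 2(i) with any $\kappa'>\kappa$. For the upper bound, take $0<\kappa'<\kappa$ and $t=\kappa'\log n$. Then $nq(t)=n^{1-\kappa'/\kappa+o(1)}\ge2t$ for large $n$, so (18) gives $P_e^*(n)\le n^{-\kappa'+o(1)}$. Let $\kappa'\to\kappa$ and combine this with Proposition 3.

(iii) By (15), $(1-q(t))^n\le1/2$, and hence $nq(t)\ge1/2$. Thus $\lceil4nt\rceil q(t)\ge2t$, and (18) applies. □

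Part (iii) needs no regularity of the tails. It says that an entangled error $\epsilon$ well below $1/n$ can be matched classically, up to a factor $O(\log(1/\epsilon))$ in both the error and the number of sensors.

We end with three examples.

*Light tails.* By Markov's inequality, the condition in (i) holds whenever both chi-square divergences are finite, that is, whenever $\mathbb E_1e^L$ and $\mathbb E_0e^{-L}$ are finite. Hence $Q_e^*(n)=\Theta(1/n)$ on every finite alphabet, and for two normal laws with a common variance.

*Unequal variances.* The tightness example of [3] tests $N(0,\sigma_0^2)$ against $N(0,\sigma_1^2)$, with $\sigma_0<\sigma_1$. Put $\kappa=\sigma_1^2/\sigma_0^2-1$. Under $H_1$, the variable $L$ is a constant plus $\kappa/2$ times the square of a standard normal variable. Therefore $q(t)=\Theta(t^{-1/2}e^{-t/\kappa})$. The optimal entangled error is $\Theta(1/n)$ if $\sigma_1^2\le2\sigma_0^2$. Otherwise it is $n^{-\kappa+o(1)}$, and entanglement does not change the exponent.

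*Heavy tails.* Fix $r'>r$. For integers $k\ge1$, let $\mathbb P_1(k)$ be proportional to $k^{-r'-1}$, with total mass $1/2$, and let $\mathbb P_0(k)=e^{-k}\mathbb P_1(k)$. Put the remaining mass of each law at 0. Both $r$th moments of $L$ are finite, and $q(t)=\Theta(t^{-r'})$. By (18), $P_e^*(n)\le\exp(-cn^{1/(r'+1)})$ for some $c>0$ and all large $n$. Thus the exponent $1/(r+1)$ in Proposition 2(ii) cannot be lowered, with or without entanglement.

## 5. CONCLUSION

For conditionally i.i.d. observations with distinct, mutually absolutely continuous laws, the sub-exponential decay theorem of Tay, Tsitsiklis and Win remains true when the sensors of a one-bit tandem share entanglement. The impossibility of vanishing error under a bounded log-likelihood ratio does not. Entanglement always yields error $O(1/n)$, this rate is optimal exactly when $q(t)=O(e^{-t})$, and the gain over classical strategies is at most a factor $O(n)$.

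Our lower bound is specific to binary messages. It uses the fact that the past enters each update through the single coefficient $G_R$. With three or more message values, this coefficient becomes a matrix of noncommuting operators, and we do not know the optimal rate. We have also not determined the best constant in the $\Theta(1/n)$ law, or whether the GHZ strategy attains it.

## 6. REFERENCES

[1] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, no. 3, pp. 828–835, 1969.

[2] J. D. Papastavrou and M. Athans, "Distributed detection by a large team of sensors in tandem," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 28, no. 3, pp. 639–653, 1992.

[3] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the sub-exponential decay of detection error probabilities in long tandems," in *Proc. IEEE ICASSP*, 2007. Journal version: *IEEE Trans. Inform. Theory*, vol. 54, no. 10, pp. 4767–4771, 2008.

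[4] P. Swaszek, "On the performance of serial networks in distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 29, no. 1, pp. 254–260, 1993.

[5] E. F. Galvão and L. Hardy, "Substituting a qubit for an arbitrarily large number of classical bits," *Phys. Rev. Lett.*, vol. 90, 087902, 2003.

[6] S. Aaronson and A. Drucker, "Advice coins for classical and quantum computation," in *Proc. ICALP*, 2011. arXiv:1101.5355.

[7] L. K. Grover, "Quantum telecomputation," arXiv:quant-ph/9704012, 1997.

[8] H. Buhrman, W. van Dam, P. Høyer, and A. Tapp, "Multiparty quantum communication complexity," *Phys. Rev. A*, vol. 60, pp. 2737–2741, 1999.

[9] M. Pawłowski and A. Winter, "Hyperbits: the information quasiparticles," *Phys. Rev. A*, vol. 85, 022331, 2012.

[10] W. van Dam, "Implausible consequences of superstrong nonlocality," *Natural Computing*, vol. 12, pp. 9–12, 2013.

[11] B. Misra and E. C. G. Sudarshan, "The Zeno's paradox in quantum theory," *J. Math. Phys.*, vol. 18, pp. 756–763, 1977.
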